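# Robust Matchings and Matroid Intersection under Uncorrelated Ellipsoidal Uncertainty: A Subexponential Bound on Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under budgeted cost uncertainty, the robust counterpart of a combinatorial optimization problem reduces to a linear number of nominal problems. We ask how many are needed for an uncorrelated ellipsoidal uncertainty set. For perfect matchings in a graph with $n$ vertices, we show that $2^{O(\sqrt n\log^{5/2}n)}$ nominal problems suffice for an exact solution. For the common bases of two matroids of rank $r$ on $m$ elements, $m^{O(\sqrt r\log^{3/2}r)}$ suffice. Both results follow from a bound on the number of vertices of low-dimensional projections of the associated polytopes. For planar projections of the Birkhoff polytope, that is, for the parametric assignment problem, the best previous upper bound known to us is $2^{O(n)}$. A gap to the known lower bound of $2^{\Omega(\log^2 n)}$ remains.

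**Keywords:** Robust Optimization – Ellipsoidal Uncertainty – Parametric Optimization – Birkhoff Polytope – Perfect Matchings – Matroid Intersection

**Mathematics Subject Classification:** 90C27 – 90C31 – 52B12 – 05B35

## 1 Introduction

Ellipsoids are a natural model for uncertain data, but polyhedral uncertainty sets are easier to combine with integer variables. Bärmann et al. [2016] seek the advantages of both. They replace the ellipsoid by the compact polyhedral approximation of Ben-Tal and Nemirovski [2001], so that the robust counterpart of a mixed-integer linear program is again of this type. One of their points of comparison is the budgeted model of Bertsimas and Sim [2003]. That model offers more than linearity: a robust 0/1 problem with $m$ uncertain costs is solved *exactly* by $m+1$ calls to an algorithm for the nominal problem.

In this paper, we study how much of this property survives for ellipsoids. Let $X\subseteq\{0,1\}^E$, let $\hat c$ be the nominal costs, and let $v\ge0$ be the diagonal of a diagonal covariance matrix. As $x_e^2=x_e$, the robust counterpart reads

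$$\min_{x\in X}\ \hat c^Tx+\sqrt{v^Tx}. \tag{1}$$

The objective is a concave function of two linear forms. Its minimum is therefore attained at a vertex of a planar projection of $\operatorname{conv}(X)$, and each vertex can be found with about two nominal problems. We call the image of a polytope under a linear map to $\mathbb R^k$ a *$k$-shadow*.

The difficulty is the very effect that makes the approximation of Ben-Tal and Nemirovski compact: a small linear program can have a 2-shadow with exponentially many vertices. We show that this cannot happen for perfect matching polytopes or for matroid intersection polytopes.

### Related work

For a survey of robust combinatorial optimization, we refer to Buchheim and Kurtz [2018]. With arbitrary correlations, the ellipsoidal counterparts of the shortest path, spanning tree and assignment problems are NP-hard. In the uncorrelated case (1) with nonnegative costs, Nikolova [2010] gives a fully polynomial approximation scheme. No exact polynomial algorithm is known even for shortest paths, see Buchheim and De Santis [2019].

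For the bases of a single matroid, 2-shadows have polynomially many vertices, see Dey [1998]. For parametric shortest paths, the worst case is $n^{\Theta(\log n)}$. The upper bound is due to Gusfield [1980] and the lower bound to Carstensen [1983a], see also Mulmuley and Shah [2001]. Nikolova et al. [2006] use the upper bound to solve stochastic shortest path problems exactly in quasi-polynomial time. For minimum cuts, and for flows with large capacities, Carstensen [1983b] gives exponential examples.

The assignment problem lies between shortest paths and general flows. Hrubeš and Yehudayoff [2021] bound the largest number of vertices of a 2-shadow of the $n\times n$ Birkhoff polytope between $2^{\Omega(\log^2n)}$ and $2^{O(n)}$, and they pose its determination as an open problem. Through depth reduction for the determinant, a bound of the form $2^{\sqrt n\,(\log n)^{O(1)}}$ would follow from the $\tau$-conjecture for Newton polygons of Koiran et al. [2015].

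Our proof uses several known ideas. The link between parallel rounds of comparisons and parametric problems goes back to Megiddo [1983] and Mulmuley [1999]. Classifying weight vectors by signs of integer combinations is central in Frank and Tardos [1987] and Kane et al. [2019]. We use region growing as in Awerbuch [1985], repeated under edge deletions as in Chechik and Zhang [2020]. Short cycles and laminar families of odd sets are also the objects studied by Fenner et al. [2016] and Svensson and Tarnawski [2017]. The square root comes from a balance between short and long cycles in the spirit of Hopcroft and Karp [1973].

### Contribution

Our main result is the following unconditional bound.

**Theorem 1.1.** *Let $|E|=m$ and $r\ge2$. Let $X\subseteq\{0,1\}^E$ be either the set of common bases of two matroids of rank $r$ on $E$, or the set of perfect matchings of a simple graph with $2r$ vertices and edge set $E$. Then, for every $k\ge1$, every $k$-shadow of $\operatorname{conv}(X)$ has at most*

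$$m^{O(k\sqrt r\log^{3/2}r)}$$

*vertices. The implied constant is absolute.*

The projection may have arbitrary real coefficients, the matroids need not be representable, and the graph need not be bipartite. For 2-shadows of the Birkhoff polytope, the bound is $2^{O(\sqrt n\log^{5/2}n)}$. To our knowledge, this is the first subexponential bound, and it yields the first exact subexponential algorithm for the robust assignment problem (1) with arbitrary rational data.

The main new ingredient is a sensitivity result, Proposition 3.1. Suppose that two weight vectors agree on all comparisons between suitable multiples of short signed sums. Then an optimal solution for the first is also optimal for the second, once about $\sqrt r$ of its elements are fixed (up to logarithmic factors). This holds regardless of how many orders of magnitude the weights span.

Section 2 collects three tools. Section 3 proves Theorem 1.1. Section 4 applies it to the robust counterpart and to polyhedral approximations of the disc.

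## 2 Shadows and Comparisons

We identify sets with their incidence vectors and write $w(z):=w^Tz$. Logarithms are binary, and *optimal* means of minimum weight. Throughout Sections 2 and 3, $X$ is a nonempty set as in Theorem 1.1, and

$$n:=2r,\qquad h:=\lceil\sqrt{n\log n}\,\rceil,\qquad \rho:=h\lceil\log n\rceil,\qquad \ell:=20\rho,\qquad Q:=\ell n^2 .$$

### 2.1 Counting Vertices by Rounds of Comparisons

A vector $w\in\mathbb R^E$ is *generic* if $w(z)\neq0$ for all nonzero $z\in\mathbb Z^E$. For generic $w$, an integer vector is determined by its weight. In particular, optimal solutions are unique.

**Definition 2.1** (Round). *Let a finite set of generic vectors be partitioned into classes. In a* round of size $\kappa$, *we choose for each class at most $\kappa$ vectors $z\in\mathbb Z^E$ and subdivide the class according to the signs of the numbers $w(z)$. Different classes may use different vectors.*

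**Lemma 2.2.** *Suppose that every finite set of generic vectors can be subdivided, by rounds of sizes $\kappa_1,\dots,\kappa_j$, into classes on each of which the optimal solution in $X$ is constant. Then every $k$-shadow of $\operatorname{conv}(X)$ has at most $\prod_i(\kappa_i+1)^k$ vertices.*

*Proof.* Let $\varphi:\mathbb R^E\to\mathbb R^k$ be the projection. For each vertex $q$ of the shadow, choose $w_q$ in the row space of $\varphi$ such that all $w_q$-optimal solutions are mapped to $q$. Fix a generic vector $u$. For all but countably many $\delta$, all vectors $w_q+\delta u$ are generic. If $\delta$ is also small, their optimal solutions are still mapped to the respective vertices $q$. Hence these vectors end up in different classes.

They all lie in one affine space of dimension at most $k$. Since $\kappa$ hyperplanes cut such a space into at most $\sum_{i\le k}\binom\kappa i\le(\kappa+1)^k$ open cells, a round of size $\kappa$ multiplies the number of classes by at most $(\kappa+1)^k$. □

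### 2.2 Comparisons of Short Sums

**Definition 2.3** (Similar weights). *A vector $z\in\mathbb Z^E$ is* short *if $\|z\|_1\le\ell$. Two generic vectors $w,w'$ are* similar *if $w(az-bz')$ and $w'(az-bz')$ have the same sign for all short $z,z'$ and all integers $a,b\in[-Q,Q]$.*

There are at most $(2m+1)^\ell$ short vectors. Thus one round of size $m^{O(\rho)}$ produces the similarity classes. The next lemma shows that similarity also determines the sign of a long sum, provided that there is not too much cancellation.

**Lemma 2.4.** *Let $w$ and $w'$ be similar, and let $z=z_1+\dots+z_p$ with $p\le n$ short vectors $z_i$. If $w(z)>0$ and $|w(z_i)|\le\ell n\,w(z)$ for all $i$, then $w'(z)>0$.*

*Proof.* Choose $z_0\in\{\pm z_1,\dots,\pm z_p\}$ with $w(z_0)$ maximal. Then $w(z_0)>0$, and so $w'(z_0)>0$. Put $b_i:=\lfloor Qw(z_i)/w(z_0)\rfloor\in[-Q,Q]$. We have $w(Qz_i-b_iz_0)\ge0$, and the same holds for $w'$. Moreover,

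$$\sum_i b_i>Q\,\frac{w(z)}{w(z_0)}-p\ge n-p\ge0 .$$

Therefore $Qw'(z)\ge w'(z_0)\sum_ib_i>0$. □

### 2.3 Region Growing

We need a node-weighted version of the usual region growing argument.

**Lemma 2.5.** *Let $H$ be an undirected graph with positive integer node weights $s$ of total $s(H)\le n$. Then at least one of the following holds.*

1. *Any two nodes are joined by a path of total node weight at most $2\rho$.*
2. *The nodes can be partitioned into sets $Y,Z,Y'$, with no edge between $Y$ and $Y'$, such that*
$$Y\cup Z\ne\emptyset,\qquad s(Y)\le s(H)/2,\qquad |Z|\le s(Y\cup Z)/h .$$

*Proof.* Fix a node $o$. Let $d(u)$ be the least weight of a path from $o$ to $u$, counting both ends. For integers $j\ge0$, put

$$Y_j:=\{u\mid d(u)\le j\},\qquad Z_j:=\{u\mid d(u)-s(u)\le j<d(u)\},\qquad \nu_j:=\sum_{i=0}^j|Z_i| .$$

The set $Y_j\cup Z_j$ contains $o$, all neighbours of $Y_j$, and all $Z_i$ with $i\le j$. A node $u$ lies in at most $s(u)$ of the sets $Z_i$. Hence $\nu_j\le s(Y_j\cup Z_j)\le n$.

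If $|Z_j|>\nu_{j-1}/h$ held for all $j=1,\dots,\rho$, then $\nu_0=1$ would give $\nu_\rho>(1+1/h)^\rho\ge n$. So there is some $j\le\rho$ with $|Z_j|\le s(Y_j\cup Z_j)/h$.

Choose such a $j$ for every centre $o$. If one of the resulting sets $Y_j$ has weight at most $s(H)/2$, the second alternative holds. Otherwise any two of them intersect, which gives the first. □

## 3 Shadows of Matroid Intersection and Matching Polytopes

### 3.1 Fixing and Releasing Elements

For $R\subseteq E$, let $X(R)$ be the set of solutions in $X$ that contain $R$. Theorem 1.1 rests on two propositions.

**Proposition 3.1** (Fixing). *Let $w$ be generic, and let $B\in X$ be $w$-optimal. There is a set $R\subseteq B$ with $|R|\le(n\log n)/h$ such that $B$ is $w'$-optimal in $X(R)$ for every $w'$ similar to $w$.*

**Proposition 3.2** (Releasing). *Let $g\in R$, and let all vectors of a class have the same optimal solution in $X(R)\neq\emptyset$. Then $O(\log n)$ rounds of size $m^{O(1)}$ subdivide the class into classes on which the optimal solution in $X(R-g)$ is constant.*

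*Proof of Theorem 1.1.* Subdivide a given finite set of generic vectors into similarity classes. In each class, pick one vector and apply Proposition 3.1 to it. The optimal solution in $X(R)$ is then constant on the class. Now remove the elements of $R$ one at a time, using Proposition 3.2 in each of the current subclasses. In the end, the optimal solution in $X(\emptyset)=X$ is constant on every class.

By Lemma 2.2, the number of vertices is at most $m^{O(k\gamma)}$, where

$$\gamma=\rho+\frac{n\log^2n}{h}=O(\sqrt r\log^{3/2}r).\qquad\square$$

It remains to prove the two propositions for each of the two types of $X$.

### 3.2 Common Bases of Two Matroids

For a common base $B$, let $G_B$ be the following directed graph on the node set $B$, with loops and parallel arcs allowed. Whenever $f\notin B$, the set $B-u+f$ is a base of the first matroid, and $B-u'+f$ is a base of the second, there is an arc $a$ from $u$ to $u'$. It carries the vector $z_a:=\mathbf 1_f-\mathbf 1_u$. The vector $z_C$ of a walk $C$ is the sum of its arc vectors, and its weight is $w(z_C)$.

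This is the usual exchange graph with the elements outside $B$ turned into arcs. Contracting $R\subseteq B$ in both matroids deletes the nodes in $R$. The classical optimality criterion therefore takes the following form.

**Theorem 3.3** (see Schrijver [2003], Section 41.3). *For any real weights and any $R\subseteq B$, the base $B$ is optimal in $X(R)$ if and only if $G_B-R$ has no directed cycle of negative weight.*

*Proof of Proposition 3.1 for common bases.* As $G_B$ has no negative cycle, there are node potentials $\pi$ with

$$\bar w(a):=w(z_a)+\pi_u-\pi_{u'}\ge0\qquad\text{for every arc }a=(u,u').$$

Every directed cycle $C$ has $z_C\neq0$, and hence $w(z_C)=\sum_{a\in C}\bar w(a)>0$. Let $G_t$ consist of the arcs with $\bar w(a)\le t$.

We maintain a set $R$ and a partition of $B\setminus R$ into *clusters*, starting with $R=\emptyset$ and a single cluster. Let $t$ run through the weights of the directed cycles in *decreasing* order. The invariant is that no arc of $G_t$ joins two different clusters. Decreasing $t$ preserves it.

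In stage $t$, consider the undirected graph induced by $G_t$ on a cluster, with unit node weights. As long as the second alternative of Lemma 2.5 holds for some cluster, add $Z$ to $R$ and replace the cluster by $Y$ and $Y'$, discarding empty sets. Pay for $Z$ by charging $1/h$ to each node of $Y\cup Z$. A charged node either enters $R$ or sees its cluster shrink to at most half its size. Over all stages together, it is thus charged at most $1+\log r=\log n$ times. The procedure therefore terminates with $|R|\le(n\log n)/h$.

Let $C$ be a directed cycle avoiding the final set $R$, and put $t:=w(z_C)$. Its arcs belong to $G_t$, so it lies in a single cluster at the end of stage $t$. This cluster satisfies the first alternative of Lemma 2.5. Fix a node $o$ in it. For each of its nodes $u$, take an undirected path in $G_t$ from $o$ to $u$ with fewer than $2\rho$ arcs. Let $p_u$ be the sum of the arc vectors on this path, with a minus sign for arcs traversed backwards. Then

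$$z_C=\sum_{a=(u,u')\in C}(p_u+z_a-p_{u'}).$$

There are at most $r$ summands, each of $\ell_1$-norm at most $8\rho$. The potentials cancel in the weight of each summand, so this weight has absolute value at most $4\rho t$. By Lemma 2.4, $w'(z_C)>0$ for every $w'$ similar to $w$. Theorem 3.3 completes the proof. □

The second proposition follows from the doubling argument of Gusfield [1980].

*Proof of Proposition 3.2 for common bases.* Let $B$ be the common optimum in $X(R)$, and let $w$ belong to the class. Let $C$ be a lightest directed cycle through $g$ in $G_B-(R-g)$. Let $B'$ be the lightest solution in $X(R-g)$ that avoids $g$.

Consider the weights $w+\theta\mathbf 1_g$ for real $\theta$. By Theorem 3.3, $B$ is optimal in $X(R-g)$ for these weights exactly if $\theta\le w(z_C)$. By direct comparison, it is optimal exactly if $\theta\le w(B')-w(B)$. Thus $C$ exists if and only if $B'$ does, and then $w(B')=w(B)+w(z_C)$. Genericity gives $B'=B+z_C$.

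It suffices to make $z_C$ and the sign of $w(z_C)$ constant. One round determines the lightest arc vector for each ordered pair of nodes. Suppose we know, for every ordered pair of nodes of $G_B-R$, the vector of a lightest walk with at most $2^j$ arcs. Comparing all concatenations of two such walks gives the same information for $2^{j+1}$ in one round. Since $G_B-R$ has no negative cycle, $\lceil\log r\rceil$ such rounds determine all its shortest path vectors.

A last round compares, with each other and with zero, the loops at $g$ and all ways to close one of these paths through $g$. Every round has size $m^{O(1)}$. □

### 3.3 Perfect Matchings

Now let $G=(V,E)$ have $n$ vertices, and let $\delta(S)$ denote the set of edges with exactly one end in $S$. We use the following form of duality.

**Theorem 3.4** (Edmonds [1965], see Schrijver [2003], Chapters 25 and 26). *For any real weights $w$ on a graph with a perfect matching, there are a laminar family $\mathcal L$ of odd vertex sets containing all singletons, and numbers $y_S$ for $S\in\mathcal L$ with $y_S\ge0$ if $|S|>1$, such that*

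$$\bar w_e:=w_e-\sum_{S\in\mathcal L:\,e\in\delta(S)}y_S\ \ge\ 0\qquad\text{for all edges }e .$$

*Moreover, every optimal perfect matching uses only edges with $\bar w_e=0$ and contains exactly one edge of $\delta(S)$ for each $S\in\mathcal L$.*

For every edge set $N$, we then have

$$w(N)=\bar w(N)+\sum_{S\in\mathcal L}y_S\,|N\cap\delta(S)| . \tag{2}$$

*Proof of Proposition 3.1 for perfect matchings.* Let $M$ be $w$-optimal, and take $\mathcal L$, $y$ and $\bar w$ from Theorem 3.4. For an $M$-alternating cycle $C$, let $z_C:=(M\triangle C)-M$, so that $w(z_C)>0$. We have to find $R\subseteq M$ such that $w'(z_C)>0$ for every $w'$ similar to $w$ and every alternating cycle $C$ without an edge in $R$.

*Step 1: Active cycles.* Again, $t$ runs through the values $w(z_C)$ in decreasing order, while $R$ grows from the empty set. An alternating cycle is *active* if $w(z_C)\le t$ and it has no edge in the current set $R$. Let $\mathcal L_t$ consist of the singletons and the sets $S\in\mathcal L$ with $y_S>t$.

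Apply (2) to $M$ and $M\triangle C$, and recall that a perfect matching meets every odd cut. We see that an active cycle has $\bar w_e\le t$ on all its edges and has the following property.

> (∗) For each $S\in\mathcal L_t$, the set $C\cap\delta(S)$ is either empty, or consists of the unique edge of $M\cap\delta(S)$ and one edge outside $M$.

Put $\hat w_e:=\sum_{S\in\mathcal L_t:\,e\in\delta(S)}y_S$. The family $\mathcal L$ has fewer than $n$ non-singletons. Hence

$$|w_e-\hat w_e|\le nt\qquad\text{for all edges in }M\text{ or on an active cycle.} \tag{3}$$

We maintain a partition of $V$ into clusters, initially $\{V\}$, such that each active cycle lies within one cluster. Decreasing $t$ or enlarging $R$ preserves this invariant. Clusters with at most $2h$ vertices are never split. In stage $t$, we apply the splits of Steps 2 and 4 to larger clusters $K$ until neither is possible.

*Step 2: Splitting along an odd set.* Suppose that some $S\in\mathcal L_t$ has $|K\cap S|>h$ and $|K\setminus S|>h$. Add the edge of $M\cap\delta(S)$ to $R$, and replace $K$ by these two sets. By (∗), the invariant is preserved. Charge $1/h$ to each vertex of the smaller set.

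*Step 3: Blocks, gates and links.* Suppose that Step 2 does not apply to $K$. For each $S\in\mathcal L_t$, exactly one of $K\cap S$ and $K\setminus S$ then has at most $h$ vertices. Denote it by $S^\circ$. Any two sets $S^\circ$ are nested or disjoint. Indeed, laminarity of $\mathcal L$ leaves only the further possibility that their union is $K$, and $|K|>2h$ excludes it.

The maximal sets $S^\circ$ therefore partition $K$. We call them *blocks*. An edge of $M$ joining two blocks is a *gate*. Each block is incident with at most one gate, because $|M\cap\delta(S)|=1$.

Let $C$ be an active cycle in $K$ that is not contained in a block. By (∗), exactly two of its edges leave any block that it meets: the gate and one edge outside $M$. Deleting the gates thus cuts $C$ into paths, which we call *links*. A link consists of a possibly trivial path in a block $D$, one edge, and a possibly trivial path in another block $D'$. Each block met by $C$ is incident with exactly one gate and one link of $C$. For a link $f$, let $z_f$ be the restriction of $z_C$ to $f$. For a gate $f$, let $z_f:=\mathbf 1_f$.

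For a block $D$ with gate $g_D$, define

$$\pi_D:=\sum\{y_S\mid S\in\mathcal L_t,\ S^\circ\subseteq D,\ g_D\in\delta(S)\}.$$

We claim that every gate or link $f$ between blocks $D$ and $D'$ satisfies

$$\hat w(z_f)=\pi_D+\pi_{D'},\qquad \|z_f\|_1\le|D|+|D'| . \tag{4}$$

The norm bound is clear. For the equation, note that an edge inside $K$ lies in $\delta(S)$ exactly if it has one end in $S^\circ$ and the other outside. So only sets with $S^\circ\subseteq D$ or $S^\circ\subseteq D'$ contribute, which settles the case of a gate. Let $f$ be a link of $C$, and let $S^\circ\subseteq D$. All edges of $C\cap\delta(S)$ lie in $f$ or equal $g_D$, and by (∗) their entries in $z_C$ sum to zero. Hence the entries of $z_f$ on $\delta(S)$ sum to $1$ if $g_D\in\delta(S)$, and to $0$ otherwise. The same holds for $D'$, which proves (4).

*Step 4: Splitting by region growing.* Form a graph $H$ as follows. Two blocks joined by a gate form one node, and every block without a gate forms a node by itself. The weight of a node is its number of vertices. Two nodes are adjacent if a link of some active cycle in $K$ joins them.

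Suppose that the second alternative of Lemma 2.5 holds for $H$. Add the gates of the nodes in $Z$ to $R$. Replace $K$ by the vertex set of $Y$, the vertex set of $Y'$, and the individual blocks in $Z$. A cycle in $K$ that is still active either lies in a block or uses the gate of every block it meets. In the second case it avoids $Z$, so it stays within $Y$ or within $Y'$. Thus the invariant is preserved. Charge $1/h$ to each vertex belonging to $Y\cup Z$.

In Steps 2 and 4, the charges cover the increase of $|R|$, and the cluster of each charged vertex shrinks to at most half its size. The procedure therefore terminates with $|R|\le(n\log n)/h$.

*Step 5: Writing a cycle as a sum of short vectors.* Let $C$ be an alternating cycle avoiding the final set $R$, and put $t:=w(z_C)$. At the end of stage $t$, it is active and lies in a cluster $K$. If $|K|\le2h$, or if $C$ lies in a block, then $z_C$ is short and Lemma 2.4 applies directly.

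Otherwise, the graph $H$ of $K$ satisfies the first alternative of Lemma 2.5. Fix a block $O$ met by $C$. Every block $D$ met by $C$ is joined to $O$ by a sequence $f_1,\dots,f_j$ of gates and links through distinct blocks of total size at most $2\rho$. Put

$$p_D:=z_{f_1}-z_{f_2}+\dots+(-1)^{j-1}z_{f_j},\qquad \varepsilon_D:=(-1)^j .$$

By (4), we have $\|p_D\|_1\le4\rho$ and $\hat w(p_D)=\pi_D-\varepsilon_D\pi_O$.

Let $f$ be a gate or link of $C$, joining $D$ and $D'$. Put $\sigma_f:=1$ for a link and $\sigma_f:=-1$ for a gate, and define $q_f:=\sigma_f(z_f-p_D-p_{D'})$. Then

$$\|q_f\|_1\le10\rho,\qquad \hat w(q_f)=\lambda_f\pi_O,\qquad\text{where }\lambda_f:=\sigma_f(\varepsilon_D+\varepsilon_{D'})\in\{-2,0,2\}.$$

Each block of $C$ occurs in one gate and one link. Therefore $\sum_fq_f=z_C$ and $\sum_f\lambda_f=0$. Pair the vectors with $\lambda_f=2$ with those with $\lambda_f=-2$, and add the two vectors of each pair. This expresses $z_C$ as a sum of at most $n$ short vectors of $\hat w$-weight zero. By (3), their $w$-weights have absolute value at most $\ell nt$. Lemma 2.4 gives $w'(z_C)>0$. □

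In a non-bipartite graph, a subpath of a shortest alternating path need not be shortest. The doubling argument of Section 3.2 is thus not available. We replace it by a recursion over matchings with a bounded number of uncovered vertices.

We use the following fact. In an outerplanar graph with a distinguished set of nodes, one can delete at most three nodes and divide the rest into two sides with no edge between them, each containing at most two thirds of the distinguished nodes. This holds for all graphs of treewidth at most two, see Cygan et al. [2015], Section 7.6.

*Proof of Proposition 3.2 for perfect matchings.* After deleting the vertices covered by $R-g$, we may assume $R=\{g\}$. Let $M$ be the common optimum in $X(R)$.

We maintain a table indexed by the sets $T\subseteq V$ with $|T|\le38$. The entry for $T$ is either blank or a matching that avoids the edge $g$ and leaves exactly $T$ uncovered. Initially, all entries are blank.

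In each round, a matching $N$ of this kind is a *candidate* for $T$ if $N\setminus M$ is the union of at most six edges and of the sets $N_i\setminus M$ for at most four current entries $N_i$. The lightest candidate becomes the new entry. Since $T$ and $N\setminus M$ determine $N$, there are $m^{O(1)}$ candidates. Thus each update is a round of size $m^{O(1)}$, after which the table is constant on every class.

Fix $w$ in the class, and suppose that its optimal perfect matching $M'$ differs from $M$. We show that the entry for $T=\emptyset$ equals $M'$ after $O(\log n)$ rounds. One further comparison of this entry with $M$ then determines the optimum for every vector of the class.

Alternating cycles that avoid $g$ have positive weight. Hence $M\triangle M'$ is a single cycle $C$, and $g\in C$. Decrease $w_g$ until $M$ and $M'$ have equal weight. Both are then optimal. Apply Theorem 3.4 to these modified weights.

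*Claim. Let $N\subseteq(M\cup M')-g$ satisfy $|N\cap\delta(S)|\le1$ for all $S\in\mathcal L$. Then $N$ is the $w$-lightest matching that avoids $g$ and has the same uncovered set $T$.*

Indeed, for any such matching $N'$, both $|N'\cap\delta(S)|$ and $|N\cap\delta(S)|$ have the parity of $|S\setminus T|$. So the first number is at least the second, with equality for singletons. As $\bar w(N)=0$, and as neither matching contains $g$, equation (2) gives $w(N')\ge w(N)$. This proves the claim.

Let $F$ be the graph whose nodes are the edges of $C$, two of them being adjacent if they lie in a common cut $\delta(S)$ with $S\in\mathcal L$. Such a cut contains either no edge of $C$, or one from $M$ and one from $M'$. Place the nodes of $F$ on a circle in the order of $C$. Two crossing chords would come from two sets that are neither nested nor disjoint. Hence $F$ is outerplanar.

For $A\subseteq C$, let $\partial A$ be the set of neighbours of $A$ in $F$ that lie outside $A$. Put

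$$N(A):=(M'\cap A)\ \cup\ \bigl(M\setminus(A\cup\partial A\cup\{g\})\bigr).$$

This set contains no two adjacent nodes of $F$. It is therefore a matching to which the claim applies. Every uncovered vertex is incident with an edge of $\partial A\cup\{g\}$. In particular, there are at most 38 uncovered vertices if $|\partial A|\le18$.

We show by induction that after round $j\ge1$, the table contains $N(A)$ whenever $|\partial A|\le18$ and $|A|\le(3/2)^j$. By the claim, it suffices to show that $N(A)$ is a candidate. For $j=1$, this follows from $N(A)\setminus M=M'\cap A$.

For $j>1$, apply the separator fact to $F$ twice, distinguishing first $A$ and then $\partial A$. At most six nodes are deleted. The two pairs of sides divide the rest of $A$ into sets $A_1,\dots,A_4$ with

$$|A_i|\le\tfrac23|A|,\qquad |\partial A_i|\le\tfrac23\cdot18+6=18 .$$

All $N(A_i)$ are in the table after round $j-1$, so $N(A)$ is a candidate in round $j$.

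Finally, $A=C$ has $\partial A=\emptyset$, $|A|\le n$ and $N(A)=M'$. □

This completes the proof of Theorem 1.1.

## 4 Consequences for Ellipsoidal Uncertainty Sets

### 4.1 Exact Solution of the Robust Counterpart

The rounds and decompositions of Section 3 serve only the analysis. The algorithm is the standard enumeration of a polygon by linear optimization, as in Eisner and Severance [1976].

**Corollary 4.1.** *Let $X\neq\emptyset$ be as in Theorem 1.1, and let $\hat c$ and $v\ge0$ be rational. Then (1) can be solved exactly and deterministically with $m^{O(\sqrt r\log^{3/2}r)}$ nominal problems and polynomial additional work per nominal problem. For perfect matchings on $n$ vertices, and in particular for the assignment problem, the running time is $2^{O(\sqrt n\log^{5/2}n)}$ times a polynomial in the input size.*

*Proof.* Let $P:=\operatorname{conv}\{(\hat c^Tx,v^Tx)\mid x\in X\}$. By concavity, some vertex of $P$ is optimal for (1). One nominal problem finds an extreme vertex of $P$ in a given direction, together with a preimage in $X$. Ties are broken lexicographically by the two coordinates, which can be encoded in weights of polynomial size.

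Start with the lexicographically smallest and largest vertices. For two cyclically consecutive known vertices, optimize in the direction of the outer normal of the segment between them. This either finds a new vertex or shows that the segment is an edge. All vertices are thus found with at most two nominal problems per vertex. Two numbers of the form $a+\sqrt b$ with rational $a,b$ can be compared exactly in polynomial time. Theorem 1.1 with $k=2$ gives the bound. □

**Remark 4.2.** The list of vertices does not depend on the radius of the ellipsoid, so one enumeration solves the robust problem for all protection levels. The same bound applies to the number of breakpoints of $\lambda\mapsto\min_{x\in X}(c+\lambda d)^Tx$ for arbitrary real $c$ and $d$.

Theorem 1.1 also shows that exponential examples for parametric flows need large capacities.

**Corollary 4.3.** *Consider a flow polytope with integer supplies and integer arc capacities of total $\Gamma\ge2$. Each of its $k$-shadows has at most $2^{O(k\sqrt\Gamma\log^{5/2}\Gamma)}$ vertices.*

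*Proof.* Assume that the polytope is nonempty, and split the arcs into $\Gamma$ unit arcs. Give each unit arc two elements: "used", placed at its tail, and "unused", placed at its head. An integral flow selects one element per unit arc. At each node, it selects as many elements as the supply plus the number of entering unit arcs. These are the common bases of two partition matroids of rank $\Gamma$ on $2\Gamma$ elements. The flow polytope is integral, so it is a linear image of their convex hull. □

### 4.2 Approximation of the Unit Disc

The outer and inner $\epsilon$-approximations of the unit disc $\mathbb B^2$ used by Bärmann et al. [2016] are 2-shadows of linear systems of size $O(\log\frac1\epsilon)$. Matching polytopes cannot achieve this with a comparable number of vertices.

**Corollary 4.4.** *Suppose that the perfect matching polytope of a simple graph with $n$ vertices has an affine image $P$ with $\mathbb B^2\subseteq P\subseteq(1+\epsilon)\mathbb B^2$. Then, as $\epsilon\to0$,*

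$$n=\Omega\!\left(\frac{\log^2(1/\epsilon)}{(\log\log(1/\epsilon))^5}\right).$$

*Proof.* For $\epsilon\le1$, each edge of $P$ subtends an angle of at most $2\arccos\frac1{1+\epsilon}\le2\sqrt{3\epsilon}$ at the origin. So $P$ has at least $\pi/\sqrt{3\epsilon}$ vertices, and Theorem 1.1 gives $\log\frac1\epsilon=O(\sqrt n\log^{5/2}n)$. If $n\le\log^2\frac1\epsilon$, then $\log n\le2\log\log\frac1\epsilon$, and the bound follows. Otherwise it is immediate. □

## 5 Conclusions and Future Work

Shadows of fixed dimension of perfect matching and matroid intersection polytopes have subexponentially many vertices. For uncorrelated ellipsoidal cost uncertainty, the robust counterparts of these problems therefore reduce exactly to subexponentially many nominal problems.

We have not determined the true order of growth. For 2-shadows of the Birkhoff polytope, it now lies between $2^{\Omega(\log^2n)}$ and $2^{O(\sqrt n\log^{5/2}n)}$. The square root in our proof comes from releasing the fixed elements one at a time. A way to release a constant fraction of them in polylogarithmically many rounds of quasi-polynomial size would give a quasi-polynomial bound. It would also be interesting to extend Theorem 1.1 to linear matroid parity.

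## References

B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

A. Bärmann, A. Heidt, A. Martin, S. Pokutta, and C. Thurner. Polyhedral approximation of ellipsoidal uncertainty sets via extended formulations: a computational case study. *Computational Management Science*, 13(2):151–193, 2016.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming B*, 98:49–71, 2003.

C. Buchheim and M. De Santis. An active set algorithm for robust combinatorial optimization based on separation oracles. *Mathematical Programming Computation*, 11:755–789, 2019.

C. Buchheim and J. Kurtz. Robust combinatorial optimization under convex and discrete cost uncertainty. *EURO Journal on Computational Optimization*, 6:211–238, 2018.

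P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983a.

P. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983b.

S. Chechik and T. Zhang. Dynamic low-stretch spanning trees in subpolynomial time. In *Proceedings of SODA*, 2020.

M. Cygan, F. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

T. Dey. Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry*, 19:373–382, 1998.

J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards B*, 69:125–130, 1965.

M. Eisner and D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4):619–635, 1976.

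S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *Proceedings of STOC*, 2016.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

J. Hopcroft and R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing*, 2(4):225–231, 1973.

P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *Proceedings of the Computational Complexity Conference*, 2021.

D. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *Journal of the ACM*, 66(3), 2019.

P. Koiran, N. Portier, S. Tavenas, and S. Thomassé. A $\tau$-conjecture for Newton polygons. *Foundations of Computational Mathematics*, 15:185–197, 2015.

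N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30(4):852–865, 1983.

K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28(4):1460–1509, 1999.

K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2):253–267, 2001.

E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In *Proceedings of APPROX*, 2010.

E. Nikolova, J. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proceedings of ESA*, 2006.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

O. Svensson and J. Tarnawski. The matching problem in general graphs is in quasi-NC. In *Proceedings of FOCS*, 2017.
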